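# Empirical processes with non-monotone missing data: Glivenko–Cantelli and Sanov theorems without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that any subset of the coordinates of a random vector may be missing at random (MAR), and that both its distribution and the missingness mechanism are unknown. We show that one imputation estimator can take over the role of the empirical measure. It is strongly consistent whenever the distribution is identified. If the conditional probability of a complete record is positive, it converges uniformly over every bounded Glivenko–Cantelli class. If that probability is bounded below, it satisfies a uniform Bernstein-type inequality whose variance term is the semiparametric efficiency bound. This bound, which is unattainable on the root-$n$ scale without further assumptions, is therefore attained in Bahadur's sense at every distribution. Under a boundedness condition on densities we also find the exact large deviation exponent, and show that no consistent estimator has a better one. Universally consistent regression and density estimators follow.

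*Keywords:* Non-monotone missing data; Imputation; Empirical process; Large deviations; Bahadur efficiency

## 1. Introduction

With complete data, the empirical measure needs no regularity conditions. It converges uniformly over large classes of functions, and its deviations are exponentially unlikely, with the best exponent that a consistent estimator can have. For incomplete data, Mojirsheibani (2007), following Cheng and Chu (1996), built a substitute by imputing each function of interest in place of the missing value. For a single block of missing variables, and under smoothness conditions, he bounded the probability of a uniform deviation $\varepsilon$ by a multiple of $n\exp(-Cnh_n^k\varepsilon^2)$. Here $h_n\to0$ is a bandwidth and $k$ is the number of variables that are always observed. This leaves three questions. Is smoothness needed? Can arbitrary patterns be handled? What is the best exponent?

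We answer them with one estimator. No smoothness is needed, and all patterns are allowed. The exponent is of order $n$. Its optimal constant for small $\varepsilon$ is attained at every distribution (Theorems 1.2 and 1.3), and its optimal value for fixed $\varepsilon$ is attained under a condition on densities (Theorem 2.1).

Let $\mathbf Z$ have law $P$ on $\mathcal Z=\mathcal Z_1\times\cdots\times\mathcal Z_d$, a product of compact metric spaces with the maximum metric. The factors may be finite sets, intervals or $[-\infty,\infty]$, so no tail condition is involved. Let $R\subseteq\{1,\dots,d\}$ be the set of observed coordinates. Write $*$ for the complete pattern and $\delta=1\{R=*\}$. For a pattern $r$, let $\mathbf z_r\in\mathcal Z_r$ be the corresponding subvector and $P_r$ its law.

A *mechanism* is a family $\pi=(\pi_r)$ of Borel functions $\pi_r:\mathcal Z_r\to[0,1]$ with $\sum_r\pi_r(\mathbf z_r)=1$ for every $\mathbf z$. We assume throughout that
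$$\Pr\{R=r\mid\mathbf Z\}=\pi_r(\mathbf Z_r)$$
for an unknown mechanism. This is "everywhere MAR" in the terminology of Seaman et al. (2013). The data $O_1,\dots,O_n$ are iid copies of $(R,\mathbf Z_R)$, whose law $Q=Q_{P,\pi}$ is given by $Q(\{r\}\times B)=\int_B\pi_r\,dP_r$. We wish to estimate $Pg=Eg(\mathbf Z)$ for all $g$ in a class $\mathscr G$, and we put $\|\mu\|_{\mathscr G}=\sup_{g\in\mathscr G}|\mu g|$.

To define the estimator, partition each $\mathcal Z_j$ into $m_{nj}$ nonempty Borel sets of diameter at most $h_n$. Their products $c$ are called *cells*. Each record falls in one of $M_n=\prod_j(m_{nj}+1)$ *observed cells* $o=(r,c_r)$. Let $\hat q_n(o)$ be the relative frequency of $o$. Choose a probability vector $w=(w_c)$, as a function of these frequencies, that maximizes the concave function
$$\sum_{(r,c_r)}\hat q_n(r,c_r)\log w(c_r),\qquad w(c_r)=\sum_{c':\,c'_r=c_r}w_{c'}.\tag{1}$$
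The measure $\widehat P_n$ divides the mass $w_c$ equally among the complete records in $c$. If there are none, it puts this mass at a fixed point of $c$.

Let $C_i$ be the set of $\mathbf z$ compatible with the observed cell of record $i$. It follows from Lemma 2.1 below that
$$\widehat P_ng=\frac1n\sum_{i=1}^n\big\{\delta_i\,g(\mathbf Z_i)+(1-\delta_i)\,\widehat P_n(g\mid C_i)\big\}.$$
Thus $\widehat P_n$ imputes $g(\mathbf Z_i)$ by its own conditional expectation. Suppose that $\mathbf Z=(\mathbf X,\mathbf Y)$, that only the block $\mathbf Y$ can be missing, and that every $C_i$ contains a complete record. Then $\widehat P_ng$ is Mojirsheibani's estimator with the kernel replaced by a partition. In general, (1) is the likelihood of a partially classified contingency table (Fuchs, 1982), and $\widehat P_n$ is close to fractional hot deck imputation (Kim and Fuller, 2004; Im et al., 2018). Our contribution is the theory, not the algorithm.

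The efficiency bound under general MAR is due to Robins et al. (1994). Estimators for non-monotone patterns have mostly relied on parametric models; see, for example, Sun and Tchetgen Tchetgen (2018). The closest nonparametric results are those of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026). They study Bayesian and sieve likelihood density estimators, and obtain Hellinger rates that are minimax up to logarithms for Hölder densities. We know of no earlier result that gives consistency, or efficiency in any sense, for all distributions and patterns.

How far can $\widehat P_n$ replace the empirical measure? The following condition concerns only the statistician's choice of cells, and is in force throughout.

$(\mathscr C)$ *The partitions are nested, $h_n\to0$, and $M_n/n\to0$.*

Some results also use

$(p)$ $\ p:=\inf_{\mathbf z}\pi_*(\mathbf z)>0$.

Let $P_n$ be the unobserved empirical measure of $\mathbf Z_1,\dots,\mathbf Z_n$. We call $\mathscr G$ a *$P$-Glivenko–Cantelli class* if $\|P_n-P\|_{\mathscr G}\to0$ a.s.

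**Theorem 1.1.** *Let $P$ and $\pi$ be arbitrary.*

*(a) Almost surely, every weak limit point $P'$ of $\widehat P_n$ satisfies $Q_{P',\pi}=Q$. In particular, if $P$ is the only such law, then $\widehat P_n\to P$ weakly a.s.*

*(b) Suppose that $\pi_*(\mathbf Z)>0$ a.s., and let $\mathscr G$ be a $P$-Glivenko–Cantelli class bounded by $1$. For every $\varepsilon>0$ there is a $\gamma>0$ such that $\Pr\{\|\widehat P_n-P\|_{\mathscr G}>\varepsilon\}\le e^{-\gamma n}$ for large $n$. Hence $\|\widehat P_n-P\|_{\mathscr G}\to0$ a.s.*

The uniqueness in (a) is necessary for identification even if $\pi$ is known.

To state the main inequality, define the information operator on $L_2(P)$ by
$$Av=\sum_r\pi_r(\mathbf Z_r)\,E[v(\mathbf Z)\mid\mathbf Z_r].$$
It is self-adjoint, $A1=1$, and $\langle v,Av\rangle=\sum_rE\{\pi_rE[v\mid\mathbf Z_r]^2\}$. The term $r=*$ and Jensen's inequality show that its spectrum lies in $[p,1]$. Under $(p)$, put $g_0=g-Pg$ and
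$$\sigma^2(g)=\langle g_0,A^{-1}g_0\rangle,\qquad\text{so that}\qquad \|g_0\|_2\le\sigma(g)\le p^{-1/2}\|g_0\|_2.\tag{2}$$
This is the semiparametric efficiency bound for $Pg$. For a single missing block it equals $\operatorname{Var}E(g\mid\mathbf X)+E\{\operatorname{Var}(g\mid\mathbf X)/\pi_*(\mathbf X)\}$. In general it has no closed form.

**Theorem 1.2.** *Suppose that $(p)$ holds, and let $\kappa>0$. There is a constant $K$, depending only on $\kappa$ and $p$, such that for every $P$, every $P$-Glivenko–Cantelli class $\mathscr G$ bounded by $1$, and every $t>0$,*
$$\Pr\Big\{|\widehat P_ng-Pg|>(1+\kappa)\,\sigma(g)\sqrt{2t}+Kt\ \text{ for some }g\in\mathscr G\Big\}\le e^{-nt+o(n)}.$$

The constant $K$ does not depend on the dimension or on the number of patterns. The estimator does not use $p$ or $\mathscr G$, and it does not estimate $A$. The next result says that it is efficient in the sense of Bahadur (1960).

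**Theorem 1.3.** *Under the conditions of Theorem 1.2, suppose that $\sigma_{\mathscr G}=\sup_{g\in\mathscr G}\sigma(g)>0$. Then*
$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\frac1{n\varepsilon^2}\log\Pr\{\|\widehat P_n-P\|_{\mathscr G}>\varepsilon\}=-\frac1{2\sigma_{\mathscr G}^2}.$$
*Conversely, let $T_n(g)$ be any estimator, possibly using $\pi$, that tends to $P'g$ in probability under $(P',\pi)$ for every $P'$ and every $g\in\mathscr G$. Then*
$$\liminf_{\varepsilon\downarrow0}\ \liminf_{n\to\infty}\frac1{n\varepsilon^2}\log\Pr\{\|T_n-P\|_{\mathscr G}>\varepsilon\}\ge-\frac1{2\sigma_{\mathscr G}^2}.$$

**Remark 1.1.** The $o(n)$ term depends on $P$, $\pi$, $\mathscr G$, $\kappa$ and $t$. Deviations of fixed size are the only ones for which a universal theory is possible. Indeed, for any estimator $T_n$ of the mean of a binary response and any $\varepsilon_n\to0$, some pair satisfying $(p)$ has $\Pr\{|T_n-EY|>\varepsilon_n\}>1/4$ infinitely often. This phenomenon was found by Ritov and Bickel (1990) and Robins and Ritov (1997); a short proof is included in Section 4. So no estimator attains $\sigma^2(g)$ at every law on the root-$n$ scale, whereas $\widehat P_n$ does so on the large deviation scale.

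**Remark 1.2.** For measurability we take $\mathscr G$ countable. By dominated convergence, the results extend to classes whose members are pointwise limits of sequences from a countable subclass. A mechanism on $\mathbb R^d$ extends to $[-\infty,\infty]^d$, with the same $p$, on setting $\pi_r(\mathbf z_r)=0$ when $r\ne*$ and $\mathbf z_r$ has an infinite coordinate.

## 2. Exact exponents and factorization of the frequencies

We now keep $\varepsilon$ fixed. Write $\mathrm{KL}$ for the Kullback–Leibler divergence and define
$$I(P')=\inf\big\{\mathrm{KL}(Q_{P',\pi'}\,\|\,Q):\ \pi'\text{ a mechanism satisfying }(p)\big\}.$$
Let $\bar I$ be the largest weakly lower semicontinuous function below $I$. We need one more condition.

$(\mathscr F)$ *$P$ has a density with respect to some product probability measure $\lambda$, and $Q(*,c)>0$ for every cell of every partition. The numbers*
$$k(o)=\mathrm{KL}\big(\lambda_r(\cdot\mid c_r)\,\big\|\,Q(\cdot\mid o)\big)$$
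*are bounded over all partitions and all $o=(r,c_r)$ with $Q(o)>0$.*

This condition involves no continuity, and $\lambda$ need not be known. It holds if $\lambda$ charges every cell, $dP/d\lambda$ is bounded away from $0$ and $\infty$, $(p)$ holds, and each $\pi_r$ is either identically zero or bounded away from zero.

**Theorem 2.1.** *Suppose that $(\mathscr F)$ holds.*

*(a) For every weakly closed set $F$ and weakly open set $U$ of laws,*
$$\limsup_n\frac1n\log\Pr\{\widehat P_n\in F\}\le-\inf_F\bar I,\qquad \liminf_n\frac1n\log\Pr\{\widehat P_n\in U\}\ge-\inf_U\bar I.$$

*(b) Let $\mathscr G$ be uniformly bounded and equicontinuous, and put $J(\varepsilon)=\inf\{I(P'):\|P'-P\|_{\mathscr G}>\varepsilon\}$. At every continuity point of the monotone function $J$,*
$$\lim_n\frac1n\log\Pr\{\|\widehat P_n-P\|_{\mathscr G}>\varepsilon\}=-J(\varepsilon).$$

*(c) If $T_n(g)$ is consistent for every $g\in\mathscr G$ under every pair satisfying $(p)$, then $\liminf_n n^{-1}\log\Pr\{\|T_n-P\|_{\mathscr G}>\varepsilon\}\ge-J(\varepsilon)$ for every $\varepsilon>0$.*

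**Example 1** (*One missing block*). Let $\mathbf X$ be always observed, and let $\mathrm{kl}$ denote the divergence between Bernoulli laws. If an alternative reveals $\mathbf Y$ with probability $s(\mathbf x)$, its divergence from $Q$ is
$$\mathrm{KL}(P'_{\mathbf X}\|P_{\mathbf X})+\int\big\{\mathrm{kl}(s(\mathbf x),\pi_*(\mathbf x))+s(\mathbf x)\,\mathrm{KL}(P'_{\mathbf Y|\mathbf x}\|P_{\mathbf Y|\mathbf x})\big\}\,dP'_{\mathbf X}(\mathbf x).\tag{3}$$
Under $(\mathscr F)$, for continuous $g$, Varadhan's lemma gives $n^{-1}\log E\exp(n\widehat P_ng)\to\sup_{P'}\{P'g-I(P')\}$. Maximize over $P'_{\mathbf Y|\mathbf x}$ and $P'_{\mathbf X}$ by the Gibbs variational formula, and then over $s(\cdot)$. The limit is
$$\log E\sup_{0<s\le1}e^{-\mathrm{kl}(s,\pi_*(\mathbf X))}\big\{E(e^{g/s}\mid\mathbf X)\big\}^{s}.$$
This is the MAR counterpart of Cramér's function $\log Ee^g$.

**Remark 2.1.** Boundedness of $g$ cannot be replaced by light tails. Let $X$ be uniform on $[0,1]$, let $Y$ be an independent standard normal variable, and let $\pi_*=1/2$. On $\{X\le\tau\}$, shift $Y$ by $2\varepsilon/\tau$ and reveal it with probability $s$. The mean moves by $2\varepsilon$, while (3) tends to $\tau\log2$ as $s\to0$. Since $\tau$ is arbitrary, Lemma 4.4 shows that no estimator of $EY$ that is consistent under these alternatives has exponentially small error probability.

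Some support condition is also needed in Theorem 2.1. Take $\mathcal Z=\{0,1\}$, $\pi_*=1/2$, and $P$ either point mass. Then $I(P')=\infty$ for $P'\ne P$. But with probability $2^{-n}$ nothing is observed, so no estimator attains this exponent at both laws. We do not know whether the bound on $k(o)$ can be removed.

The proofs rest on three facts about finite tables. A *cell mechanism* is a mechanism that is constant on cells. For a law $P'$ and a cell mechanism $\pi'$, put $q_{P',\pi'}(r,c_r)=\pi'_r(c_r)P'_r(c_r)$. The factorization in the first lemma is due to Gill et al. (1997).

**Lemma 2.1.** *There is a cell mechanism $\hat\pi$ with $\hat q_n=q_{\widehat P_n,\hat\pi}$. For every $u>0$ and every bounded $f\ge0$,*
$$\widehat P_nf\le u^{-1}P_nf+\|f\|_\infty\,\widehat P_n\{\hat\pi_*<u\}.\tag{4}$$

**Proof.** Put $\hat\pi_r(c_r)=\hat q_n(r,c_r)/w(c_r)$, with $0/0=0$. The partial derivative of (1) in $w_c$ is $G_c=\sum_r\hat\pi_r(c_r)$, and $\sum_cw_cG_c=1$. Moving $w$ towards the point mass at $c$ cannot increase (1), so $G_c\le1$. Hence $G_c=1$ whenever $w_c>0$. On cells with $w_c=0$, add $1-G_c$ to $\hat\pi_*(c)$. This gives the factorization.

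A complete record in $c$ has weight $1/(n\hat\pi_*(c))$. A cell with positive mass and no complete record has $\hat\pi_*(c)=0$. These two facts give (4). □

The second lemma says that a change of mechanism cannot hide a change of distribution. Write $H^2(q,q')=\sum(\sqrt q-\sqrt{q'})^2$, and similarly for densities. Recall that $H^2\le\mathrm{KL}$ and $H^2\le\|q-q'\|_1\le2H$.

**Lemma 2.2.** *Let $(P^0,\pi^0)$ and $(P^1,\pi^1)$ be two pairs on a finite product space. Put $q_{ij}=q_{P^i,\pi^j}$ and $\Delta=H(q_{00},q_{11})$. Then*
$$H^2(q_{10},q_{00})\le2\Delta^2,\qquad H^2(q_{10},q_{11})\le2\Delta^2,\qquad\|q_{00}+q_{11}-q_{10}-q_{01}\|_1\le2\Delta^2.$$

**Proof.** All four are probability vectors, and $q_{00}q_{11}=q_{10}q_{01}$ coordinatewise. Therefore
$$H^2(q_{10},q_{01})=2-2\sum\sqrt{q_{00}q_{11}}=\Delta^2.$$
Two subintervals of $[0,\infty)$ whose endpoints have the same product are nested. So, in each coordinate, any two of the four square roots differ by at most the larger of $|\sqrt{q_{00}}-\sqrt{q_{11}}|$ and $|\sqrt{q_{10}}-\sqrt{q_{01}}|$. Squaring and summing gives the first two bounds. The third follows from
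$$q_{00}+q_{11}-q_{10}-q_{01}=(\sqrt{q_{00}}-\sqrt{q_{11}})^2-(\sqrt{q_{10}}-\sqrt{q_{01}})^2.\qquad\square$$

The third lemma linearizes the map from observed laws to means, with a remainder that is free of the size of the table. We truncate the Neumann series of $A^{-1}$ to keep the influence function bounded. The series itself appears in Robins et al. (1994), and van der Laan (1995) gives a related identity for maximum likelihood estimators.

**Lemma 2.3.** *In Lemma 2.2, suppose that $\pi^0_*\ge p>0$. Let $|g|\le1$ and let $m\ge1$ be an integer. Define $g_0$, $\|\cdot\|_2$, $A$ and $\sigma$ by $(P^0,\pi^0)$. There is a function $\phi$ of the observation, not depending on $(P^1,\pi^1)$, such that $|\phi|\le2^{m+1}$, $q_{00}\phi=0$, $q_{00}\phi^2\le\sigma^2(g)$, and*
$$|P^1g-P^0g-q_{11}\phi|\le(8/p)^{1/2}(1-p)^m\|g_0\|_2\,\Delta+2^{m+3}\Delta^2/p.$$

**Proof.** Set conditional expectations equal to $0$ when the conditioning value has probability zero. Then $A$ acts on all functions, and $\|Av\|_\infty\le\|v\|_\infty$. Put
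$$v=\sum_{l=0}^{m-1}(1-A)^lg_0,\qquad e=g_0-Av=(1-A)^mg_0,\qquad\phi(r,\mathbf z_r)=E[v\mid\mathbf Z_r=\mathbf z_r].$$
All three functions are bounded by $2^{m+1}$. Also $P^0v=P^0e=0$ and $\|e\|_2\le(1-p)^m\|g_0\|_2$. Since $v=A^{-1}\{1-(1-A)^m\}g_0$ in $L_2(P^0)$, we have $q_{00}\phi^2=\langle v,Av\rangle\le\sigma^2(g)$.

By MAR, $q_{00}\phi=q_{01}\phi=P^0v=0$. Moreover $q_{10}\phi=P^1(Av)$. Hence
$$P^1g-P^0g-q_{11}\phi=(P^1-P^0)e-(q_{00}+q_{11}-q_{10}-q_{01})\phi.$$
The last term is at most $2^{m+2}\Delta^2$ in absolute value.

The complete pattern alone gives $pH^2(P^1,P^0)\le H^2(q_{10},q_{00})\le2\Delta^2$. The identity $y-x=2\sqrt x(\sqrt y-\sqrt x)+(\sqrt y-\sqrt x)^2$ and the Cauchy–Schwarz inequality give
$$|(P^1-P^0)e|\le2\|e\|_2H(P^1,P^0)+\|e\|_\infty H^2(P^1,P^0).$$
The lemma follows. □

Grouping does not preserve MAR, so these lemmas cannot be applied to $(P,\pi)$ directly. Lemma 4.1 supplies nonrandom cell mechanisms $\pi^{(n)}$, with $\pi_*^{(n)}\ge\inf\pi_*$, that converge to $\pi$ in $L_1(P)$. Let $q_n$ be the vector of true probabilities of the observed cells, and put
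$$\bar q_n=q_{P,\pi^{(n)}},\qquad\Delta_n=H(\hat q_n,\bar q_n).$$
Then $\|q_n-\bar q_n\|_1\to0$.

We use the method of types with a growing partition, as in Barron (1989). The vector $\hat q_n$ has at most $\binom{n+M_n}{M_n}=e^{o(n)}$ possible values, and a value $q'$ has probability at most $\exp\{-n\mathrm{KL}(q'\|q_n)\}$. Since $\Delta_n\le\mathrm{KL}(\hat q_n\|q_n)^{1/2}+o(1)$, it follows that, for every $(P,\pi)$ and $t>0$,
$$\Pr\{\mathrm{KL}(\hat q_n\|q_n)>t\}\le e^{-nt+o(n)},\qquad\Pr\{\Delta_n^2>t\}\le e^{-nt+o(n)}.\tag{5}$$
Unless stated otherwise, Lemmas 2.2 and 2.3 are applied on the space of cells, with $(P^0,\pi^0)=(P,\pi^{(n)})$ and $(P^1,\pi^1)=(\widehat P_n,\hat\pi)$. Thus $q_{11}=\hat q_n$ and $\Delta=\Delta_n$.

**Proof of Theorem 1.2.** Choose $m\ge1$ with $2(1-p)^m\le\kappa\sqrt p$, and put $K=2^{m+5}/p$. Fix $t>0$ and $\eta>0$.

1. *Reduction to finitely many functions.* Lemma 4.2 assigns to each $g\in\mathscr G$ a function $g'$ from a fixed finite set. These functions are bounded by $1$, are constant on cells for large $n$, and satisfy $\|g-g'\|_2\le\eta$. By that lemma and (5), outside an event of probability $e^{-nt+o(n)}$,
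$$\sup_gP_n|g-g'|\le\eta\qquad\text{and}\qquad\Delta_n^2\le t.$$
On a cell with $\hat\pi_*<p/4$, the square roots of $\pi_*^{(n)}$ and $\hat\pi_*$ differ by at least $\sqrt p/2$. The second bound of Lemma 2.2 therefore gives $\widehat P_n\{\hat\pi_*<p/4\}\le8t/p$. By (4),
$$\sup_g|(\widehat P_n-P)(g-g')|\le\eta+4\eta/p+16t/p.\tag{6}$$

2. *Linearization.* Let $\phi_n$ be the function given by Lemma 2.3 for $g'$. By (2) and the choice of $m$,
$$|(\widehat P_n-P)g'|\le|\hat q_n\phi_n|+\kappa\,\sigma(g')\sqrt{2t}+2^{m+3}t/p.\tag{7}$$

3. *The linear term.* The function $\phi_n$ is nonrandom, so $\hat q_n\phi_n$ is an average of iid variables bounded by $2^{m+1}$. Their mean tends to $0$ because $\|q_n-\bar q_n\|_1\to0$. For the same reason, and by Lemma 4.3, their second moment is at most $\sigma^2(g')+o(1)$. By Bernstein's inequality, with probability at least $1-2e^{-nt}$,
$$|\hat q_n\phi_n|\le\sigma(g')\sqrt{2t}+2^{m+1}t+o(1).\tag{8}$$

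Take a union bound over the finitely many $g'$. Since $\sigma$ is a seminorm, (2) gives $\sigma(g')\le\sigma(g)+\eta/\sqrt p$. Combine (6)–(8), choosing $\eta$ so small that the terms containing it total at most $t/2$. For large $n$ we obtain, simultaneously for all $g$,
$$|(\widehat P_n-P)g|\le(1+\kappa)\sigma(g)\sqrt{2t}+(2^{m+1}+2^{m+3}+17)\,t/p.$$
The last term is at most $Kt$. □

**Proof of Theorem 2.1.** Put $\widetilde P_n=\sum_cw_c\,\lambda(\cdot\mid c)$. By Lemma 2.1, $Q_{\widetilde P_n,\hat\pi}$ gives mass $\hat q_n(o)$ to $o=(r,c_r)$. Because $\lambda$ is a product measure, its conditional law on $o$ is $\lambda_r(\cdot\mid c_r)$. Let $k_n(O_i)$ be the value of $k$ on the observed cell of record $i$. The chain rule gives
$$\mathrm{KL}(Q_{\widetilde P_n,\hat\pi}\|Q)=\mathrm{KL}(\hat q_n\|q_n)+\frac1n\sum_{i=1}^nk_n(O_i).\tag{9}$$

The left side is at least $I(\widetilde P_n)$, although $\hat\pi$ may violate $(p)$. To see this, mix $\hat\pi$ with weight $\theta$ on the mechanism that always reveals everything. Under $\widetilde P_n$ the latter has finite divergence from $Q$, by $(\mathscr F)$. Now use convexity of $\mathrm{KL}$ and let $\theta\downarrow0$.

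Let $\rho_r=dQ(\{r\}\times\cdot)/d\lambda_r$. Then
$$k(o)=\log\lambda_r(\rho_r\mid c_r)-\lambda_r(\log\rho_r\mid c_r).$$
By $(\mathscr F)$, $\log\rho_r$ is integrable on each observed cell of the first partition that has positive probability. Martingale convergence gives $k_n(O_1)\to0$ a.s. As $k_n$ is uniformly bounded, $Ee^{\theta k_n(O_1)}\to1$ for every $\theta>0$. So the average in (9) exceeds any $\eta>0$ with probability at most $e^{-n\theta\eta+o(n)}$, where $\theta$ is arbitrary.

Together with (5), this gives $\Pr\{I(\widetilde P_n)>t\}\le e^{-nt+o(n)}$. Hence, for *every* set $F$ of laws,
$$\limsup_n\frac1n\log\Pr\{\widetilde P_n\in F\}\le-\inf_FI.\tag{10}$$

The measures $\widehat P_n$ and $\widetilde P_n$ give the same mass to each cell, so their Prokhorov distance is at most $h_n$. Apply (10) to the $\eta$-neighbourhood $F^\eta$ of a closed set $F$. The space of laws is compact, so $\lim_{\eta\downarrow0}\inf_{F^\eta}I\ge\inf_F\bar I$. This proves the upper bound in (a). In (b), equicontinuity bounds $\|\widehat P_n-\widetilde P_n\|_{\mathscr G}$ by a nonrandom null sequence. So (10) bounds the upper limit by $-J(\varepsilon-)$.

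For (c), let $\|P'-P\|_{\mathscr G}>\varepsilon$ and let $\pi'$ satisfy $(p)$. Under $(P',\pi')$, the event $\{\|T_n-P\|_{\mathscr G}>\varepsilon\}$ has probability tending to one. Apply Lemma 4.4 and optimize over $(P',\pi')$. By Theorem 1.1 we may take $T_n=\widehat P_n$, which completes (b). The same argument for $\{\widehat P_n\in U\}$ and $P'\in U$ completes (a), since $\inf_UI=\inf_U\bar I$. □

## 3. Applications to regression and density estimation

### 3.1. Regression with missing covariates and responses

Let $\mathbf Z=(\mathbf X,Y)$ with $Y\in[-1,1]$. Any of the coordinates, including $Y$, may be missing. Put $\psi^*(\mathbf x)=E(Y\mid\mathbf X=\mathbf x)$ and $L(\psi)=E(\psi(\mathbf X)-Y)^2$.

Let $\hat\psi_n(\mathbf x)$ be the mean of $Y$ under $\widehat P_n$ given that $\mathbf X$ lies in the cell of $\mathbf x$, or $0$ if that cell has no mass. For a class $\Psi$ of functions into $[-1,1]$, let $\psi_n$ be a measurable choice that minimizes $\widehat P_n(\psi(\mathbf x)-y)^2$ over $\Psi$ to within $1/n$. Part (a) below is a MAR counterpart, for bounded responses, of the universal consistency theorem of Stone (1977).

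**Theorem 3.1.** *(a) If $\pi_*(\mathbf Z)>0$ a.s., then $L(\hat\psi_n)\to L(\psi^*)$ a.s.*

*(b) Let $(p)$ hold, let $\Psi$ be a $P$-Glivenko–Cantelli class, and let $\psi_0\in\Psi$ minimize $L$ over $\Psi$. Suppose that $\Psi$ is convex or that $\psi_0=\psi^*$. There is a $\gamma>0$, depending only on $p$, such that for every $\varepsilon>0$ and all large $n$,*
$$\Pr\{L(\psi_n)-L(\psi_0)>\varepsilon\}\le e^{-\gamma n\varepsilon}.$$

### 3.2. Maximum likelihood histograms

Let $\mathcal Z=[0,1]^d$, and use dyadic cubes of side $h_n$, where $h_n\downarrow0$ and $nh_n^d\to\infty$. Suppose that $P$ has a Lebesgue density $f$. Let $\bar f_n$ be the average of $f$ on each cell, and put $\hat f_n=w_c/h_n^d$ on $c$.

**Theorem 3.2.** *(a) If $\pi_*(\mathbf Z)>0$ a.s., then $\|\hat f_n-f\|_1\to0$ a.s.*

*(b) Under $(p)$, for every $n$,*
$$E\,H^2(\hat f_n,f)\le\frac{10}p\Big\{\frac{M_n}n+H^2(\bar f_n,f)\Big\}.$$

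*(c) If $(\mathscr F)$ holds with Lebesgue measure, then for every $\varepsilon>0$,*
$$\lim_n\frac1n\log\Pr\{\|\hat f_n-f\|_1>\varepsilon\}=-\inf\{I(f'):\ f'\text{ a density},\ \|f'-f\|_1>\varepsilon\}.$$
*No estimator that is $L_1$-consistent for all densities and all mechanisms satisfying $(p)$ has a smaller lower limit.*

For complete data, results like (c) were obtained by Beirlant et al. (2001). If $\sqrt f$ is Hölder of order $\beta\le1$ and $h_n\asymp n^{-1/(2\beta+d)}$, then (b) gives the complete-data rate $n^{-\beta/(2\beta+d)}$. There is no logarithmic factor, and the bound is uniform over mechanisms with a given $p$. For smoother densities, the estimators of Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) converge faster than a histogram.

## 4. Proofs of auxiliary results

We first establish the four lemmas used above.

**Lemma 4.1.** *For every $(P,\pi)$ there are cell mechanisms $\pi^{(n)}$ with $\pi^{(n)}_*\ge\inf\pi_*$ and $\sum_rP|\pi_r^{(n)}-\pi_r|\to0$.*

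**Proof.** Put $b=1-\inf\pi_*$. We may assume that $b>0$. Fix $\eta>0$. For $r\ne*$, Lusin's theorem gives a compact set $F_r$, with $P_r(F_r)>1-\eta$, on which $\pi_r$ is continuous. The function $u_r=\pi_r1_{F_r}$ is upper semicontinuous. Let $u_{r,n}$ be its supremum on each cell. Then $u_{r,n}\to u_r$ pointwise.

Let $b_n$ be the maximum of $\sum_{r\ne*}u_{r,n}$, attained at $\mathbf z^{(n)}$. Along any subsequence on which $\mathbf z^{(n)}\to\mathbf z$, upper semicontinuity gives $\limsup b_n\le\sum_{r\ne*}u_r(\mathbf z_r)\le b$. By compactness, $\limsup b_n\le b$ along the whole sequence.

Put $\pi_r^{(n)}=b\,u_{r,n}/\max(b,b_n)$ for $r\ne*$, and give the remaining probability to $*$. This is a cell mechanism with $\pi_*^{(n)}\ge1-b$, and $\limsup_n\sum_rP|\pi_r^{(n)}-\pi_r|\le2^{d+1}\eta$. A diagonal choice of $\eta$ finishes the proof. □

**Lemma 4.2.** *Let $\mathscr G$ be a $P$-Glivenko–Cantelli class bounded by $1$, and let $\eta,t>0$. There is a map $g\mapsto g'$ into a finite set of functions, bounded by $1$ and constant on cells for large $n$, such that $\|g-g'\|_2\le\eta$ and, for large $n$,*
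$$\Pr\{S_n>\eta\}\le e^{-nt},\qquad S_n=\sup_gP_n|g-g'|.$$

**Proof.** The class $\{|g-\tilde g|:g,\tilde g\in\mathscr G\}$ is also Glivenko–Cantelli, because continuous transformations preserve this property for bounded classes (van der Vaart and Wellner, 2000). It follows that $\mathscr G$ is totally bounded in $L_1(P)$. Otherwise an infinite separated sequence would remain separated in $L_1(P_n)$ for some sample, contradicting the compactness of $[-1,1]^n$.

Take a finite $\zeta$-net of $\mathscr G$ in $L_1(P)$, consisting of members of $\mathscr G$. By martingale convergence, each member of the net is within $\zeta$ of its conditional expectation given one fixed, sufficiently fine partition. Let $g'$ be this conditional expectation for the member nearest to $g$. Then $\|g-g'\|_2^2\le4\zeta$ and $\limsup ES_n\le2\zeta$.

The variable $W=nS_n/2$ is a supremum of sums of independent $[0,1]$-valued terms, and is therefore self-bounding. Hence $\log Ee^{\theta W}\le(e^\theta-1)EW$ (Boucheron et al., 2013, Theorem 6.12). For large $n$,
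$$\Pr\{S_n>\eta\}\le\exp\{-n\theta\eta/2+2n\zeta e^\theta\}.$$
Take $\theta=4t/\eta$, and choose $\zeta$ with $2\zeta e^\theta\le t$ and $4\zeta\le\eta^2$. □

**Lemma 4.3.** *Let $(p)$ hold, and let $g$ be constant on the cells of one of the partitions. Let $\sigma_n(g)$ be given by (2) for the pair $(P,\pi^{(n)})$ on the space of cells. Then $\sigma_n(g)\to\sigma(g)$.*

**Proof.** On $L_2(P)$, define
$$A_nv=\pi_*^{(n)}v+\sum_{r\ne*}\pi_r^{(n)}E[v\mid\text{cell of }\mathbf Z_r].$$
This operator is self-adjoint with spectrum in $[p,1]$. It preserves the functions that are constant on cells, and on them it is the information operator of the grouped pair. So $\sigma_n^2(g)=\langle g_0,A_n^{-1}g_0\rangle$ for large $n$.

Martingale convergence and Lemma 4.1 give $A_nv\to Av$ in $L_2(P)$ for every $v$. Therefore $A_n^{-1}g_0-A^{-1}g_0=A_n^{-1}(A-A_n)A^{-1}g_0\to0$. □

The last lemma is the standard change of measure behind Bahadur's bound; see Kester and Kallenberg (1986).

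**Lemma 4.4.** *If events $E_n$ satisfy $Q'^{\,n}(E_n)\to1$, then $\liminf_nn^{-1}\log Q^n(E_n)\ge-\mathrm{KL}(Q'\|Q)$.*

**Proof.** By the data processing inequality, $n\,\mathrm{KL}(Q'\|Q)\ge-Q'^{\,n}(E_n)\log Q^n(E_n)-\log2$. □

**Proof of Theorem 1.1.** By (5) and the Borel–Cantelli lemma, $\Delta_n\to0$ a.s. Lemma 2.2 gives
$$\sum_{(r,c_r)}\pi_r^{(n)}(c_r)\,|w(c_r)-P_r(c_r)|\le3\Delta_n,\qquad\widehat P_n|\hat\pi_*-\pi_*^{(n)}|\le3\Delta_n.\tag{11}$$

(a) Let $f:\mathcal Z_r\to[0,1]$ be continuous, and let $f_n$ be its infimum on each cell. For $u>0$, (11) gives
$$\widehat P_nf\ge P\big(f_n1\{\pi_r^{(n)}\ge u\}\big)-3\Delta_n/u.$$
On the event $\{\Delta_n\to0\}$, every limit point therefore satisfies $P'f\ge P(f1\{\pi_r>u\})$. Letting $u\downarrow0$ shows that $P'_r\ge1\{\pi_r>0\}P_r$ as measures. Multiplying by $\pi_r$ gives $Q_{P',\pi}\ge Q$. Both are probability measures, so they are equal. The second assertion follows from weak compactness.

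(b) Put $\tau_n=P\{\pi_*^{(n)}<u\}$ and $D_n=\sum_c|w_c-P(c)|=2\sum_c(P(c)-w_c)_+$. By (11),
$$D_n\le2\tau_n+6\Delta_n/u,\qquad\widehat P_n\{\hat\pi_*<u/2\}\le\tau_n+D_n+6\Delta_n/u.$$
Also $\limsup\tau_n\le P\{\pi_*\le u\}$, which tends to $0$ with $u$. In particular,
$$D_n\to0\quad\text{a.s.}\tag{12}$$
With $g'$ from Lemma 4.2, we have $|(\widehat P_n-P)g'|\le D_n$ for large $n$. Applying (4) to $|g-g'|$, with $u/2$ in place of $u$, gives
$$\|\widehat P_n-P\|_{\mathscr G}\le8\tau_n+\eta+(30\Delta_n+2S_n)/u.$$
Choose $u$ small, and then $\eta$ small. The result follows from (5) and Lemma 4.2. □

**Proof of Theorem 1.3.** In Theorem 1.2, choose $t$ to solve $(1+\kappa)\sigma_{\mathscr G}\sqrt{2t}+Kt=\varepsilon$. Then $t/\varepsilon^2\to1/\{2(1+\kappa)^2\sigma_{\mathscr G}^2\}$ as $\varepsilon\downarrow0$. Letting $\kappa\downarrow0$ gives the upper bound.

For the converse, fix $g\in\mathscr G$ with $\sigma(g)>0$, and a bounded $v$ with $Pv=0$ and $\langle g_0,v\rangle>0$. For small $\varepsilon$, put $dP'=(1+sv)\,dP$, where $s=\varepsilon(1+\varepsilon)/\langle g_0,v\rangle$. Then $P'g-Pg>\varepsilon$. On pattern $r$ we have $dQ_{P',\pi}/dQ=1+sE[v\mid\mathbf Z_r]$, so
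$$\mathrm{KL}(Q_{P',\pi}\|Q)=\tfrac12s^2\langle v,Av\rangle+O(s^3).$$
By Lemma 4.4, the iterated lower limit is at least $-\langle v,Av\rangle/(2\langle g_0,v\rangle^2)$. Let $v\to A^{-1}g_0$ in $L_2(P)$, and take the supremum over $g$. By Theorem 1.1(b), this bound also applies to $\widehat P_n$. □

**Proof of Theorem 3.1.** (a) Let $\bar\psi_n$ be the conditional expectation of $Y$ given the cell of $\mathbf X$. On each such cell $b$,
$$P(b)\,|\hat\psi_n-\bar\psi_n|\le|(\widehat P_n-P)(y1_b)|+|(\widehat P_n-P)(b)|.$$
Summing gives $P|\hat\psi_n-\bar\psi_n|\le2D_n+2h_n$. Now use (12), martingale convergence and boundedness.

(b) The functions $g_\psi=\{(\psi-y)^2-(\psi_0-y)^2\}/4$ form a Glivenko–Cantelli class bounded by $1$, and $|g_\psi|\le|\psi-\psi_0|$. Either assumption gives $\|\psi-\psi_0\|_2^2\le4Pg_\psi$. So $\sigma^2(g_\psi)\le4Pg_\psi/p$ by (2).

Apply Theorem 1.2 with $\kappa=1$, and put $x=Pg_{\psi_n}$. Outside an event of probability $e^{-nt+o(n)}$,
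$$x\le1/n+2\sqrt{8xt/p}+Kt\le1/n+x/2+(16/p+K)t.$$
The excess risk is $4x$. Take $t$ to be a sufficiently small multiple of $\varepsilon$. □

**Proof of Theorem 3.2.** Part (a) follows from (12), since $\|\hat f_n-f\|_1\le D_n+\|\bar f_n-f\|_1$.

For (b), let $\bar\pi_r$ be the Lebesgue average of $\pi_r$ on each cell. This is a cell mechanism with $\bar\pi_*\ge p$, and $q_{P,\bar\pi}$ is the vector of observed cell probabilities under $(\bar f_n,\pi)$. By data processing, $H(q_n,q_{P,\bar\pi})\le H(f,\bar f_n)$. Lemma 2.2, with $\pi^0=\bar\pi$, gives
$$H^2(\hat f_n,\bar f_n)\le\frac4p\big\{H^2(\hat q_n,q_n)+H^2(f,\bar f_n)\big\}.$$
Also $EH^2(\hat q_n,q_n)\le E\sum(\hat q_n-q_n)^2/q_n\le M_n/n$. The triangle inequality completes the proof of (b).

In (c), $\hat f_n$ is the density of $\widetilde P_n$, so the upper bound is (10). Lemma 4.4 gives the matching lower bound for every consistent estimator, and $\hat f_n$ is consistent by (a). □

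**Proof of the claim in Remark 1.1.** Let $X$ be uniform on $[0,1]$ and always observed. Consider the pairs $(\pi_*,\mu)$ of functions from $[0,1]$ to $[1/4,3/4]$, where $\mu=E(Y\mid X)$. They form a complete metric space under the $L_1$ distance. The set of pairs for which $\Pr\{|T_n-\int\mu|>\varepsilon_n\}\le1/4$ for all $n\ge N$ is closed, by continuity in total variation and Fatou's lemma. If the claim failed, Baire's theorem would give an $N$ for which this set contains an open ball.

In that ball, choose dyadic step functions $(\pi_*,\mu)$ with values in $(1/4,3/4)$. Let $\xi$ take independent random signs on the dyadic intervals of length $2^{-k}$. Put $\pi'_*=\pi_*+u\xi$ and $\mu'=\pi_*\mu/\pi'_*$, with $u>0$ so small that all these pairs lie in the ball. Fix $n\ge N$ with $2\varepsilon_n<u^2/4$.

The observed density is affine in $\xi$. So, on the event that the $X_i$ occupy distinct intervals, the law of the sample averaged over $\xi$ equals its law under $(\pi_*,\mu)$. This event has probability tending to one as $k\to\infty$. At the same time, in probability,
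$$\int\mu'\to\int\frac{\mu\,\pi_*^2}{\pi_*^2-u^2}\ge\int\mu+\frac{u^2}4.$$
Thus $T_n$ falls in each of two disjoint intervals with probability at least $3/4-o(1)$, which is impossible. □
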